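# Exact Limits for Detecting a Mismatch between Aggregate Posterior and Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The random mixture (RAM) estimator of Rubenstein et al. measures the divergence between a prior and the aggregate posterior of a known encoder. It returns a positive value even when the two agree. We determine how far below this bias any method can detect a mismatch in total variation.

For every encoder and every reference data distribution, we identify the smallest detectable distance, up to universal constants, through a convex program. This extends instance-optimal identity testing from the identity map to all channels. Consistent detection from $N$ samples turns out to be possible exactly when the bias of RAM vanishes with $N^2$ samples.

Without a reference distribution the problem can be much harder. Suppose RAM has bias $\eta$ at sample size $n$, and let $1/2<\gamma\le1$. In the worst case, $n^\gamma$ samples detect distances of order $\eta$ with a reference, but only of order $\eta+(1-\gamma)\sqrt\eta$ without one.

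## 1 Introduction and related literature

Many autoencoders are trained so that the distribution of their codes matches a prior $P_Z$. The encoder density $q(z|x)$ is known, while the data distribution $Q$ is seen only through samples. The distribution $Q_Z$ of the codes, called the *aggregate posterior*, is therefore unknown.

Rubenstein et al. [1] estimate $D_f(Q_Z\|P_Z)$ by replacing $Q_Z$ with the mixture of density $\hat q_N=\frac1N\sum_iq(\cdot|X_i)$. Their RAM estimator is an upper bound in expectation. Its rates do not depend on the dimension, but its constants can be exponential in it. We ask how much of this cost is necessary for the most basic use of the estimator, which is to decide whether the codes match the prior.

For the identity encoder on a finite alphabet, this is *identity testing*. Paninski [2] settled the uniform case. Valiant and Valiant [3] showed that a general prior $p$ is governed by a trimmed version of $\|p\|_{2/3}$; see [4–6] for refinements. Their arguments treat each symbol separately. That is not possible for a stochastic encoder, where different inputs have overlapping codes and many data distributions may match the prior.

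For general channels, the bias of RAM is the soft-covering error of information theory [7]. Goldfeld et al. [8] used channel codes to prove exponential lower bounds for entropy estimation under Gaussian noise. Merhav [9] studies soft covering through tests on the channel output. We know of no characterization of testing from the inputs of a general channel.

**We prove three results.**

- Theorem 1 gives the optimal detection radius for every encoder and every reference distribution.
- Theorem 2 shows that the best test with $N$ samples is governed by the bias of RAM with $N^2$ samples.
- Theorem 3 gives the sharp worst-case tradeoff when no reference is known. Matching the accuracy of RAM can then require almost as many samples as RAM uses.

Several of our tools are borrowed. Quadratic tests and mixture lower bounds are classical [10, 11], and interpolation between $\ell_1$ and $\ell_2$ enters identity testing in [4]. Our rounding adapts Krivine's proof of Grothendieck's inequality [12]. Theorem 3 uses moment matching as in [13] and moment estimators like those of [14]. It resembles the hardness of tolerant testing [15], although our null hypothesis is an exact equality.

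Section 2 states the results, Section 3 evaluates them on examples, and Section 4 gives applications. Complete proofs are in the appendix.

## 2 Detection radius and main results

Let $\mathcal X$ and $\mathcal Z$ be Euclidean spaces, with $q(z|x)$ jointly measurable and $p$ the density of $P_Z$. Finite alphabets are included by replacing symbols with unit intervals. Put
$$g_x=q(\cdot|x)-p,\qquad \Delta=\sup_x\|g_x\|_1\le2 .$$
For a finite measure $R$ on $\mathcal X$, write $Rg=\int g_x\,R(dx)$. If $R$ is a probability distribution, then $\|Rg\|_1=2\,\mathrm{TV}(R_Z,P_Z)$.

We assume that the convex set $\mathcal M=\{Q:Q_Z=P_Z\}$ of *matching* data distributions is nonempty. The letters $c,C$ denote positive universal constants.

**Definition 1 (Detection radius).** Let $\mathcal H\subseteq\mathcal M$. The radius $\varepsilon_N(\mathcal H)$ is the infimum of all $\varepsilon$ for which some test on $N$ i.i.d. data points

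- accepts with probability at least $2/3$ under every $Q\in\mathcal H$, and
- rejects with probability at least $2/3$ under every $R$ with $\|Rg\|_1\ge\varepsilon$.

The case $\mathcal H=\{Q\}$ is that of a known reference, and we write $\varepsilon_N(Q)$. The case $\mathcal H=\mathcal M$ is that of no reference. The bias of RAM on $\mathcal H$ is
$$b_n(\mathcal H)=\sup_{Q\in\mathcal H}\mathbb E_Q\|\hat q_n-p\|_1 .$$
RAM is biased upward and has bounded differences, so the approach of [1] gives
$$\varepsilon_N(\mathcal H)\le b_N(\mathcal H)+CN^{-1/2}.\tag{1}$$

### 2.1 The radius for a known reference

A *pair* $(u,w)$ consists of an integrable weight $w(z)\ge0$ and jointly measurable features $u_x(z)$ that vanish where $w$ does. With the convention $0/0=0$, its residual and kernel are
$$e(x)=\|g_x-u_x\|_1,\qquad k(x,x')=\int\frac{u_x(z)u_{x'}(z)}{w(z)}\,dz .$$
For independent $X,X'\sim Q$, define
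$$\rho_N(Q)=\inf_{(u,w)}\left\{\mathbb E\,e(X)+\int w+\frac{\sqrt{\mathbb E\,k(X,X')^2}}{N}+\frac{\sup_xk(x,x)}{N^2}\right\}.\tag{2}$$
The objective is jointly convex in $(u,w)$.

**Theorem 1 (Radius of every encoder).** *For every encoder, every $Q\in\mathcal M$ and every $N\ge1$,*
$$c\left(\rho_N(Q)+\frac\Delta N\right)\le\varepsilon_N(Q)\le C\left(\rho_N(Q)+\frac\Delta N\right).$$

*Proof sketch (full proof in Appendices B.2 and B.3).* The test thresholds empirical averages of $e$, $k$ and $k^2$. For the lower bound, the dual of (2) splits into two parts. One describes a Gaussian perturbation of $Q$, which need not be a positive measure. Krivine's rounding makes it bounded while preserving both its effect on the codes and its invisibility to tests. The other part describes how to collapse $Q$ into random atoms too small to be sampled twice. ∎

### 2.2 Comparison with RAM

**Theorem 2 (Square-root law).** *For every encoder and every nonempty convex $\mathcal H\subseteq\mathcal M$,*
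$$c\,b_{N^2}(\mathcal H)\le\varepsilon_N(\mathcal H)\le C\left(\sqrt{b_{N^2}(\mathcal H)}+\frac1N\right).\tag{3}$$
*Moreover, if $Q\in\mathcal M$, $b_n(Q)\le\eta\le2$ and $N\ge\sqrt n/\eta$, then $\varepsilon_N(Q)\le C\eta$.*

*Proof sketch (full proof in Appendix B.4).* Every pair in (2) bounds the bias at sample size $N^2$. Conversely, the pointwise bias of RAM gives a level at which to clip $g$. A minimax argument makes one level work for all of $\mathcal H$. ∎

**Corollary 1.** *Along any sequence of encoders and priors with $N\to\infty$, we have $\varepsilon_N(\mathcal M)\to0$ if and only if $b_{N^2}(\mathcal M)\to0$.*

With about $\sqrt n$ samples, Theorem 2 gives radius $\eta$ with a reference and $\sqrt\eta$ without one. The next result shows that this gap is real and determines how it closes.

**Theorem 3 (The price of an unknown reference).** *Let $0<\eta<1/4$, and let $L$ be an integer with $2\le L\le\eta^{-1/2}$.*

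*(a) There is a constant $C_\eta$ such that every encoder with $b_n(\mathcal M)\le\eta$ satisfies*
$$\varepsilon_N(\mathcal M)\le C\sqrt\eta/L\qquad\text{for }N\ge C_\eta\,n^{1-1/L}.$$

*(b) For every $n\ge32/\eta^2$ there are an encoder and a prior on finite alphabets with $b_n(\mathcal M)\le\eta$ and*
$$\varepsilon_N(\mathcal M)\ge c\sqrt\eta/L\qquad\text{for }N\le\lfloor\eta^2n/32\rfloor^{1-1/(L+1)}.$$

*Proof sketch (full proof in Appendices B.5 and B.6).* After clipping the encoder, a matching distribution has a density ratio that is at most $1$ and has mean $1-O(\eta)$. The first $L$ moments of this ratio can be estimated from $O(n^{1-1/L})$ samples, and they certify distance $O(\sqrt\eta/L)$.

For (b), we build an encoder on which $L$ samples cannot separate a matching from a mismatched distribution. We then take many disjoint copies of it. ∎

**Table 1.** Order of the largest radius among encoders with RAM bias at most $\eta$ at sample size $n$. Here $N=\lceil n^\gamma\rceil$, $\eta<1/4$ is fixed, and $n\to\infty$. Every entry is both an upper and a lower bound (Appendix B.7).

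| | $0<\gamma<\frac12$ | $\frac12<\gamma\le1-\sqrt\eta$ | $1-\sqrt\eta<\gamma\le1$ |
|---|:-:|:-:|:-:|
| Known reference | $1$ | $\eta$ | $\eta$ |
| No reference | $1$ | $(1-\gamma)\sqrt\eta$ | $\eta$ |

### 2.3 Discussion: assumptions and summary

The theorems need no moment or smoothness assumptions. To compare with [1], suppose that $\mathbb E_Q\,\chi^2(Q_{Z|X}\|Q_Z)\le I$ on $\mathcal H$, as in its first theorem, with $I\ge1$. Then $b_n\le\sqrt{I/n}$. Bound (1) gives radius $I^{1/2}N^{-1/2}$, while (3) gives $I^{1/4}N^{-1/2}$. The constant that grows with dimension is replaced by its square root.

For a known reference, the radius is determined for each encoder. With no reference, we determine the consistency threshold for each encoder and the radius in the worst case, but we have no analogue of (2). All bounds concern sample size, and we make no claim about computational cost.

## 3 Evaluation on examples

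### 3.1 Finite alphabets

Fix finite alphabets. Let $\Sigma(z,z')=\mathbb E_Q[g_X(z)g_X(z')]$ and
$$\Lambda^2=\inf_\pi\sum_{z,z'}\frac{\Sigma(z,z')^2}{\pi(z)\pi(z')},$$
where $\pi$ ranges over positive probability vectors. Then $\sqrt N\rho_N(Q)\to2\sqrt\Lambda$.

For the upper bound, take $u=g$ and $w=t\pi$, and optimize $t$. For the lower bound, near-minimizers of (2) satisfy $u\to g$ on the support of $Q$. Their squared second moments are thus entrywise at least $(1-o(1))\Sigma(z,z')^2$. The AM–GM inequality applied to the two middle terms of (2) finishes the argument.

For the identity encoder, $\Sigma=\operatorname{diag}(p)-pp^\top$. If $\max_zp(z)\le1/2$, Hölder's inequality on the diagonal gives $\Lambda\ge\|p\|_{2/3}/2$. Averaging $p$ with the normalized vector $p^{2/3}$ gives a $\pi$ that attains this order. We recover the sample size $\|p\|_{2/3}/\varepsilon^2$ of [3] for small $\varepsilon$. Thus $\Lambda$ extends the $2/3$-norm to stochastic encoders.

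### 3.2 Gaussian encoders

Let $Q_{Z|x}=\mathcal N(x,\sigma^2I_d)$ and $P_Z=\mathcal N(0,I_d)$, with $0<\sigma<1$. The only matching distribution is $\mathcal N(0,(1-\sigma^2)I_d)$.

Put $\iota=q(Z|X)/p(Z)$. Under the joint law, $d^{-1}\log\iota\to\log(1/\sigma)$ in probability. Inequality (7) below and truncation at any level $T$ give
$$\tfrac1{84}\,\mathbb P(\iota>4n)\le b_n\le2\,\mathbb P(\iota>T)+\sqrt{T/n}.$$
The bias of RAM therefore vanishes at sample size $\sigma^{-d(1+o(1))}$. By Corollary 1, the threshold for detection is $\sigma^{-d(1/2+o(1))}$. At the noise level $\sigma=1/2$ of the synthetic experiment in [1], these are $2^d$ and $2^{d/2}$, to first order in the exponent.

## 4 Applications: estimation, other divergences, and distribution shift

**Estimation.** An estimator of $\|Rg\|_1$ whose error is below $\varepsilon/2$ with probability $2/3$, for all $R$, gives a test of radius $\varepsilon$. Our lower bounds therefore apply to every possible replacement for RAM.

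**Other divergences.** The bounded divergences for which [1] gives rates are TV, squared Hellinger, Jensen–Shannon, $D_{f_\beta}$, and $D_{f_\alpha}$ with $|\alpha|<1$. Each has a generator satisfying
$$c_f\frac{(x-1)^2}{1+x}\le f(x)\le C_f|x-1|.$$
Hence $c'_f\mathrm{TV}^2\le D_f\le C'_f\mathrm{TV}$, and Corollary 1 holds with radius and bias measured in any of them. For KL and $\chi^2$, only the lower bounds transfer, through Pinsker's inequality.

**Distribution shift.** Given any reference $Q$, one can set $P_Z=Q_Z$. Theorem 1 then gives the smallest detectable shift of the data as seen through the encoder. This includes Gaussian-smoothed total variation.

The proof of Theorem 1 uses only that $g$ is a bounded $L^1$-valued map with $Qg=0$. Taking $g_x(z)=\mathbf 1\{x\le z\}-Q(X\le z)$, for example, gives the optimal testing radius in Wasserstein-1 distance for every distribution on a bounded interval.

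## 5 Conclusion

For detecting a mismatch with the prior, the sample size at which RAM becomes consistent can be reduced to its square root, for every encoder, and no further. With a reference distribution, the optimal accuracy is given by (2). Without one, keeping the accuracy $\eta$ of RAM can require $n^{1-\Theta(\sqrt\eta)}$ samples. A formula for $\varepsilon_N(\mathcal M)$ that is sharp for each individual encoder remains open.

## Appendix A. Standard results used in this paper

**(A1) Minimax [16].** Let $\mathcal U$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal V$ be convex. If a real function $H$ is convex and lower semicontinuous on $\mathcal U$ and concave on $\mathcal V$, then $\min_{\mathcal U}\sup_{\mathcal V}H=\sup_{\mathcal V}\min_{\mathcal U}H$.

**(A2) Khintchine [17].** For independent uniform signs, $\mathbb E|\sum_i\pm y_i|\ge(\frac12\sum_iy_i^2)^{1/2}$.

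**(A3) Maurey–Pisier [18].** If $G,\tilde G$ are i.i.d. centered Gaussian vectors and $F$ is smooth and Lipschitz, then
$$\mathbb E\exp\big(F(G)-\mathbb EF(G)\big)\le\mathbb E\exp\big(\tfrac\pi2\langle\nabla F(G),\tilde G\rangle\big).$$

**(A4) Poisson processes [19].** Let $\Pi$ be a Poisson process with finite intensity $\nu$. For nonnegative $F$, Mecke's formula states that
$$\mathbb E\sum_{x\in\Pi}F(x,\Pi-\delta_x)=\int\mathbb EF(x,\Pi)\,\nu(dx).$$
For square-integrable $F$, the Poincaré inequality states that
$$\operatorname{Var}F(\Pi)\le\int\mathbb E\big(F(\Pi+\delta_x)-F(\Pi)\big)^2\,\nu(dx).$$

## Appendix B. Proofs

### B.1 Two lemmas

**Lemma 1.** *Let $(y_i)$ be either finitely many i.i.d. real variables or the points of a finite Poisson process on $\mathbb R$. Suppose their mean measure $\nu$ satisfies $\int|y|\,d\nu<\infty$ and $\int y\,d\nu=0$. With $r=3\,\mathbb E|\sum_iy_i|$,*
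$$\int\frac{y^2}{|y|+r}\,\nu(dy)\le r .$$

*Proof.* Let $V=(\sum_iy_i^2)^{1/2}$. Symmetrization and (A2) give $\mathbb EV\le2\sqrt2\,\mathbb E|\sum_iy_i|\le r$. In the Poisson case we use that the difference of two independent copies of the sum is a randomly signed sum over a process of intensity $2\nu$.

Next, $V=\sum_iy_i^2/V\ge\sum_iy_i^2/(|y_i|+V_i)$, where $V_i$ omits $y_i$. Take expectations, using independence or Mecke's formula. The omitted-point variable has mean at most $r$, so Jensen's inequality gives the claim. ∎

For a pair $(u,w)$, put $\phi_x=u_x/\sqrt w$, so that $k(x,x')=\langle\phi_x,\phi_{x'}\rangle$ in $L^2$. Under any data distribution,
$$\mathbb E\,k(X,X')=\|\mathbb E\phi_X\|^2,\qquad\mathbb E\,k(X,X')^2=\|\mathbb E\,\phi_X\otimes\phi_X\|_{\rm HS}^2 .$$
We abbreviate these two quantities to $\mathbb Ek$ and $\mathbb Ek^2$.

**Lemma 2.** *Let $\rho>0$. Suppose a pair satisfies $e\le2\Delta$, $\int w\le\rho$ and $\sup_xk(x,x)\le\rho N^2$. Suppose also that, under every $Q\in\mathcal H$,*
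$$\mathbb Ee\le\rho,\qquad\mathbb Ek\le\rho,\qquad\mathbb Ek^2\le\rho^2N^2 .$$
*Then $\varepsilon_N(\mathcal H)\le C(\rho+\Delta/N)$.*

*Proof.* It suffices to give a test that uses $301N$ samples. Indeed, for $N\ge301$ the hypotheses persist with $\lfloor N/301\rfloor$ and $C\rho$ in place of $N$ and $\rho$. For smaller $N$, the trivial bound $\varepsilon_N\le\Delta$ applies.

Increase $\rho$ to $\rho+\Delta/N$ and divide $g,u,w$ by it. We may then assume
$$\rho=1,\qquad\Delta\le N,\qquad e\le2N,\qquad|k|\le N^2.$$
Draw $X_1,\dots,X_{300N}$ and $X'_1,\dots,X'_N$. Reject if any of
$$T_1=\frac1N\sum_{i\le N}e(X_i),\qquad T_2=\frac1{N^4}\sum_{i\le300N,\ j\le N}k(X_i,X'_j)^2,\qquad T_3=\frac1{N^2}\sum_{i,j\le N}k(X_i,X'_j)$$
exceeds $3000$.

Under any distribution, write $\mu=\mathbb Ek$ and $s=\mathbb Ek^2/N^2$. The operator norm is at most the Hilbert–Schmidt norm, so
$$\operatorname{Var}T_3\le\frac2N\,\mathbb E\langle\phi_X,\mathbb E\phi\rangle^2+s\le2\mu\sqrt s+s.\tag{4}$$
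Under $Q\in\mathcal H$ we get $\mathbb ET_1\le1$, $\mathbb ET_2\le300$ and $\mathbb ET_3^2\le4$. By Markov's inequality, the test accepts with probability above $2/3$.

Now let $R$ be arbitrary, and put $B=\{x:\mathbb E_Rk(x,X')^2>6000N^3\}$.

*Case 1: $R(B)\ge1/(100N)$.* Some $X_i$ lies in $B$ with probability at least $1-\exp(-3)$. Given such a point, its contribution to $T_2$ is a sum of independent $[0,1]$ variables with total mean above $6000$. By Chebyshev's inequality, this sum exceeds $3000$ with probability at least $0.99$. The test therefore rejects with probability above $2/3$.

*Case 2: $R(B)<1/(100N)$.* With probability at least $0.98$, the points $X_i,X'_i$ with $i\le N$ all avoid $B$. Conditionally on this event they are i.i.d. from $R'=R(\cdot\,|B^c)$, and $\|Rg-R'g\|_1\le1$. Compute all moments below under $R'$.

The part of $T_2$ with $i\le N$ has mean $s$. Since $\mathbb E\,k(x,X')^2\le12000N^3$ for $x\notin B$, its variance is at most
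$$N^{-8}\left(N^2\,\mathbb Ek^4+2N^3\cdot12000N^3\,\mathbb Ek^2\right)\le24001\,s .$$
Also $\operatorname{Var}T_1\le2\,\mathbb Ee$. Hence there is a universal $C_1$ such that the test rejects with conditional probability at least $0.9$ if $s>C_1$ or $\mathbb Ee>C_1$. By (4), the same holds if $s\le C_1$ and $\mu$ exceeds a universal $C_2$.

If none of these conditions holds, Cauchy–Schwarz gives
$$\|Rg\|_1\le1+\mathbb Ee+\|\mathbb Eu_X\|_1\le1+C_1+\Big(\mu\int w\Big)^{1/2}\le1+C_1+\sqrt{C_2}.$$
Every $R$ at a larger distance is thus rejected with probability above $2/3$. ∎

### B.2 Proof of Theorem 1: upper bound

Take any pair with a finite objective in (2). Replace $u_x$ by zero wherever $e(x)>\Delta$. This increases no term of (2) and ensures $e\le\Delta$.

Now subtract $\mathbb E_Qu_X$ from all the features. Since $Qg=0$, we have $\|\mathbb Eu_X\|_1\le\mathbb Ee$. So $\mathbb Ee$ at most doubles, and $e\le2\Delta$. The quantity $\sup_xk(x,x)$ grows by a factor of at most four. The quantity $\mathbb Ek^2$ does not increase, because a covariance operator is dominated by the second-moment operator. Finally, $\mathbb Ek=0$. Lemma 2 now applies. ∎

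### B.3 Proof of Theorem 1: lower bound

Moving mass $1/(4N)$ from $Q$ to a point $x$ changes the law of the sample by at most $1/4$ in total variation. It creates distance $\|g_x\|_1/(4N)$. Thus $\varepsilon_N(Q)\ge\Delta/(4N)$, and we may assume that $\rho:=\rho_N(Q)>C_0\Delta/N$ for a large universal $C_0$.

**Step 1: a sufficient claim.** For each $0<\theta<1/100$, we will construct a random finite measure $\xi$ with two properties.

1. With probability at least $1/200$, both $\xi(\mathcal X)\in[\frac12,2]$ and $\|\xi g\|_1\ge c\theta\rho$.
2. A Poisson process of intensity $JN\xi$, with $\xi$ unobserved, is within total variation $\kappa(J,\theta)$ of one with intensity $JNQ$. Here $\kappa$ is a universal function that tends to zero as $\theta\to0$ for each fixed $J$.

Suppose some test on $N$ samples had radius $c\theta\rho/2$. Run it on $\lfloor J/4\rfloor$ disjoint batches of the randomly ordered Poisson sample, and take a majority vote. For a large universal $J$, this errs with probability at most $10^{-3}$, counting a shortage of points as an error. That holds under $Q$ and under every $\xi$ in the event of property 1.

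Choose $\theta$ with $\kappa(J,\theta)\le10^{-3}$. The rejection probability under the random $\xi$ is then at most $0.002$ and at least $0.999/200$, a contradiction. So the claim implies the theorem.

**Step 2: reduction to finite alphabets.** Fix $\zeta>0$. Average $g$ over product cells, using a finite partition of $\mathcal X$ into sets of positive $Q$-mass and finitely many disjoint cubes in $\mathcal Z$. Set the result $\tilde g$ to zero outside these cubes. By density of simple functions, the cells can be chosen so that $\mathbb E\|g_X-\tilde g_X\|_1\le\zeta$.

Then $Q\tilde g=0$ and $\|\tilde g_x\|_1\le\Delta$, and the value of (2) for $\tilde g$ is at least $\rho-\zeta$. Both constructions below satisfy $\mathbb E\xi=Q$. Hence $\|\xi g-\xi\tilde g\|_1\le1000\zeta$ except with probability $10^{-3}$. Taking $\zeta\ll\theta\rho$, it suffices to prove the claim for $\tilde g$ with probability $1/108$.

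From now on, functions of $x$ are constant on cells and $z$ indexes the cubes. We write $g^z(x)$ for the integral of $\tilde g_x$ over cube $z$. Expectations $\mathbb E_Q$ are over independent $X,X'\sim Q$.

**Step 3: duality.** Define the compact convex sets
$$\mathcal A=\{A\succeq0:\ \mathbb E_QA(X,X')^2\le N^{-2},\ \max_xA(x,x)\le1\},\qquad\mathcal S=\{s\ge0:\ \mathbb E_Qs\le N^{-2}\}.$$
Let $\|v\|_A^2=\mathbb E_Q[A(X,X')v(X)v(X')]$. Since $|A|\le1$, this seminorm is at most $\mathbb E_Q|v|$. Put
$$\Gamma=\max_{A\in\mathcal A}\sum_z\|g^z\|_A,\qquad\Theta=\max_{s\in\mathcal S}\sum_z\inf_v\Big\{\mathbb E_Q|g^z-v|+\sqrt{\mathbb E_Q[sv^2]}\Big\}.$$

For a pair with $k\ne0$, let $\alpha$ and $\beta$ be the last two terms of (2). The kernel $A=k/(N^2\max(\alpha,\beta))$ belongs to $\mathcal A$ and satisfies $\mathbb E_Q[Ak]=\alpha^2/\max(\alpha,\beta)$. Also $\max_{s\in\mathcal S}\mathbb E_Q[s(X)k(X,X)]=\beta$. These two values sum to at least $(\alpha+\beta)/2$. Therefore
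$$\rho-\zeta\le2\inf_{u,\,w>0}\ \max_{A,s}\ \sum_z\Big\{\mathbb E_Q|g^z-u^z|+w_z+\frac{\|u^z\|_A^2+\mathbb E_Q[s(u^z)^2]}{w_z}\Big\}.$$

The sum is convex in $(u,w)$ and affine in $(A,s)$. Exchange the infimum and maximum by (A1), and optimize each $w_z$. Using $\|u^z\|_A\le\|g^z\|_A+\mathbb E_Q|g^z-u^z|$, we obtain
$$\rho-\zeta\le4\Gamma+6\Theta.$$
Thus $\Gamma\ge\rho/20$ or $\Theta\ge\rho/20$.

**Step 4: the case $\Gamma\ge\rho/20$.** Write a maximizer as $A(x,x')=\langle a_x,a_{x'}\rangle$ with $|a_x|\le1$. Choose unit vectors $v_z$ such that $\|g^z\|_A=\mathbb E_Q[g^z(X)\langle a_X,v_z\rangle]$.

On $[-1,1]$ we have $\arcsin t=\sum_jc_jt^{2j+1}$ and $\operatorname{arsinh}t=\sum_j(-1)^jc_jt^{2j+1}$, with $c_j>0$. Following Krivine, set
$$\Phi_x=\bigoplus_j\sqrt{c_j}\,a_x^{\otimes(2j+1)},\qquad\Psi_z=\bigoplus_j(-1)^j\sqrt{c_j}\,v_z^{\otimes(2j+1)} .$$
Let $(G_x,G'_z)$ be centered jointly Gaussian variables whose covariances are the inner products of these vectors. Define
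$$h(x)=\exp(|\Phi_x|^2/2)\sin G_x,\qquad\psi(z)=\exp(|\Psi_z|^2/2)\sin G'_z .$$
Both have mean zero and are bounded by $\exp(\pi/4)<3$.

For centered jointly Gaussian $U,V$,
$$\mathbb E\sin U\sin V=\exp\big(-\tfrac12(\operatorname{Var}U+\operatorname{Var}V)\big)\sinh\operatorname{Cov}(U,V).$$
It follows that
$$\mathbb E\,h(x)\psi(z)=\langle a_x,v_z\rangle,\qquad A'(x,x'):=\mathbb E\,h(x)h(x')=\sinh\arcsin A(x,x').$$
Since $|\sinh\arcsin t|\le3|t|$, we have $A'/3\in\mathcal A$.

Take $\xi=(1+\theta h)Q$. Its mass lies in $[\frac12,2]$, and $\|\xi\tilde g\|_1=\theta S$ with $S=\sum_z|\mathbb E_Q[hg^z]|$. We have
$$3\,\mathbb ES\ge\sum_z\mathbb E\big[\psi(z)\,\mathbb E_Q[hg^z]\big]=\Gamma,\qquad\sqrt{\mathbb ES^2}\le\sum_z\|g^z\|_{A'}\le\sqrt3\,\Gamma .$$
The last inequality uses the maximality of $\Gamma$. The Paley–Zygmund inequality gives $\mathbb P(S\ge\Gamma/6)\ge1/108$, which is property 1.

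For property 2, let $h^*$ be an independent copy of $h$. The $\chi^2$-divergence between the two laws of the Poisson sample satisfies
$$1+\chi^2=\mathbb E\exp\big(JN\theta^2\,\mathbb E_Q[hh^*]\big).$$
Apply (A3) first to $h$ and then to $h^*$. This bounds the right side by
$$\mathbb E\exp\Big(\tfrac{\pi^2}4JN\theta^2\,\mathbb E_Q[D\tilde G\tilde G^*]\Big).$$
Here $\tilde G,\tilde G^*$ are independent copies of $(G_x)$. The function $D$ is the product of the two cosine factors obtained by differentiating $h$ and $h^*$. It is independent of $\tilde G,\tilde G^*$, and $|D|\le9$.

Given $D$, the exponent is a bilinear form in two independent Gaussian vectors. It can be written as $\sum_i\lambda_iU_iU_i^*$ with independent standard normal variables. Its variance is
$$\sum_i\lambda_i^2\le CJ^2N^2\theta^4\,\mathbb E_Q\big[\arcsin^2A(X,X')\big]\le CJ^2\theta^4.$$
For small $\theta$, its exponential moment is $\prod_i(1-\lambda_i^2)^{-1/2}\le(1-CJ^2\theta^4)^{-1/2}$. This proves property 2.

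**Step 5: the case $\Theta\ge\rho/20$.** Add $N^{-2}$ to a maximizing $s$. This cannot decrease the sum defining $\Theta$, and now $s>0$ and $\mathbb E_Qs\le2N^{-2}$. Let $(x_i)$ be a Poisson process of intensity $Q/(\theta s)$, and put
$$\xi=\sum_i\theta s(x_i)\,\delta_{x_i}.$$
Then $\mathbb E\xi=Q$ and $\operatorname{Var}\xi(\mathcal X)\le2\theta$.

Apply Lemma 1 to $y_i=\theta s(x_i)g^z(x_i)$, with $r_z=3\,\mathbb E|\xi g^z|$. For $v=g^zr_z/(\theta s|g^z|+r_z)$, it gives
$$\mathbb E_Q|g^z-v|\le r_z,\qquad\mathbb E_Q[\theta sv^2]\le r_z^2 .$$
Summing over $z$ yields $\mathbb E\|\xi\tilde g\|_1\ge\sqrt\theta\,\Theta/6$.

By the Poincaré inequality, $\operatorname{Var}\|\xi\tilde g\|_1\le2\theta\Delta^2/N^2$. Since $\Theta\ge C_0\Delta/(20N)$, Chebyshev's inequality gives property 1 with probability at least $1/2$ once $C_0$ is large.

Finally, consider a Poisson sample of intensity $JN\xi$. The atoms hit exactly once form a Poisson process of intensity $JN\exp(-JN\theta s)\,Q$. This falls short of $JNQ$ by total mass at most $J^2N^2\theta\,\mathbb E_Qs$. The expected number of atoms hit more than once is at most $\frac12J^2N^2\theta\,\mathbb E_Qs$. So property 2 holds with $\kappa=3J^2\theta$. ∎

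### B.4 Proof of Theorem 2

**Lower bound.** For any pair, split $g=(g-u)+u$ and center both parts. Cauchy–Schwarz gives
$$b_{N^2}(Q)\le2\,\mathbb Ee+\Big(\int w\Big)^{1/2}\Big(\frac{\sup_xk(x,x)}{N^2}\Big)^{1/2}.$$
Hence $b_{N^2}(Q)\le2\rho_N(Q)$. Now use Theorem 1 and the fact that $\varepsilon_N(\mathcal H)\ge\varepsilon_N(Q)$ for $Q\in\mathcal H$.

**Upper bounds.** Suppose $b_n(\mathcal H)\le\eta$ with $0<\eta\le2$. For $0\le v\le6p$, define
$$H(v,Q)=\int v+\mathbb E_Q\int\frac{g_X^2}{|g_X|+nv}.$$
The function $v_Q(z)=3\,\mathbb E_Q|\hat q_n(z)-p(z)|$ lies in this range. Lemma 1 with $y_i=g_{X_i}(z)/n$ gives $H(v_Q,Q)\le6\eta$.

The set $\{0\le v\le6p\}$ is weakly compact in $L^1$. The function $H$ is affine in $Q$. It is convex and norm-continuous in $v$, hence weakly lower semicontinuous. By (A1), a single $v$ satisfies
$$H(v,Q)\le6\eta\qquad\text{for all }Q\in\mathcal H.\tag{5}$$

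For $t>0$, take the pair
$$u_x=\frac{nv\,g_x}{|g_x|+nv},\qquad w=t\Big(p+\frac v\eta\Big).$$
Then $e(x)=\int g_x^2/(|g_x|+nv)\le\Delta$ and $k(x,x)\le(n\eta/t)\,e(x)$.

Under $Q\in\mathcal H$ we have $\mathbb E|u_X(z)|\le2p(z)$. So for $\psi\in L^2$,
$$\mathbb E\langle\phi_X,\psi\rangle^2\le\mathbb E\Big[\|u_X\|_1\int\frac{|u_X|\psi^2}w\Big]\le\frac4t\|\psi\|^2 .$$
For a positive operator, the squared Hilbert–Schmidt norm is at most the operator norm times the trace. Thus $\mathbb Ek^2\le(4/t)\,\mathbb Ek(X,X)$. Also
$$\mathbb Ek=\int\frac{(\mathbb Eu_X)^2}w\le\frac2t\|\mathbb Eu_X\|_1\le\frac2t\,\mathbb Ee.$$
Combining these bounds with (5),
$$\mathbb Ee\le6\eta,\quad\int w\le7t,\quad\sup_xk(x,x)\le\frac{2n\eta}t,\quad\mathbb Ek^2\le\frac{24n\eta^2}{t^2},\quad\mathbb Ek\le\frac{12\eta}t.\tag{6}$$

With $n=N^2$ and $t=\sqrt\eta$, Lemma 2 gives the upper bound in (3). With $\mathcal H=\{Q\}$, $t=\eta$ and $N\ge\sqrt n/\eta$, the first four bounds in (6) give $\rho_N(Q)\le C\eta$. Since $\Delta/N\le2\eta$, Theorem 1 gives the last assertion. ∎

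### B.5 Proof of Theorem 3(a)

Where $q(\cdot|x)>2np$ we have $g_x\ge np$, and so $g_x^2/(g_x+6np)\ge g_x/7$. Hence (5) implies
$$\mathbb E_Q\int\big(q(z|X)-2np(z)\big)_+\,dz\le\eta':=42\eta\qquad\text{for all }Q\in\mathcal M.\tag{7}$$

On $\{p>0\}$, let $a_x=\min(q(\cdot|x)/p,\,2n)$. For a data distribution $R$, let $\mu=\mathbb E_Ra_X$. The aggregate density is at least $\mu p$, so
$$\|Rg\|_1\le2\,\mathbb E_{P_Z}(1-\mu)_+ .$$
If $R\in\mathcal M$, then $0\le\mu\le1$ and $\mathbb E_{P_Z}(1-\mu)\le\eta'$.

**A polynomial certificate.** Put $\ell=L-1$ and $B=\sqrt{\eta'}/(2\ell)$. With $T_\ell$ the Chebyshev polynomial, define
$$F(t)=t+B+\frac{t\,\big(1-T_\ell(1-2t)\big)}{8B\ell^2}.$$
This polynomial has degree $L$. On $[0,1]$ we have $t\le F(t)\le t+B+t/(4B\ell^2)$. For $t<0$, the inequality $T_\ell(1-2t)\ge1-2\ell^2t$ gives $F(t)\ge t+B+t^2/(4B)\ge0$.

Consequently $\|Rg\|_1\le2\,\mathbb E_{P_Z}F(1-\mu)$ for every $R$. For $R\in\mathcal M$,
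$$\mathbb E_{P_Z}F(1-\mu)\le\lambda:=\eta'+\frac{\sqrt{\eta'}}\ell\le\frac{C\sqrt\eta}L,$$
where the last step uses $L\le\eta^{-1/2}$.

**Estimating the moments.** The certificate is an affine function of $m_j=\mathbb E_{P_Z}\mu^j$ for $1\le j\le L$. Take $L$ independent batches of size $N_0$, and let $\hat\mu_i$ be the average of $a_X$ over batch $i$. Then $\hat m_j=\mathbb E_{P_Z}[\hat\mu_1\cdots\hat\mu_j]$ is unbiased. Grouping covariances by their shared observations gives
$$\operatorname{Var}\hat m_j\le\sum_{i=1}^j\binom jiN_0^{-i}\,\mathbb EY_i^2,\qquad Y_i=\mathbb E_{P_Z}\big[a_{X_1}\cdots a_{X_i}\,\mu^{j-i}\big].$$
Here $\mathbb EY_i=m_j$. Since $\|a_x\|_{L^j(P_Z)}\le(2n)^{1-1/L}$, Hölder's inequality gives
$$0\le Y_i\le(2n)^{i(1-1/L)}m_j^{1-i/j}.$$
So if $N_0\ge(2n)^{1-1/L}/\delta$ with $\delta\le1$, then $\operatorname{Var}\hat m_j\le2^L\delta\max(1,m_j)^2$.

**The test.** Reject if some $\hat m_j>2$ or if the estimated certificate exceeds $2\lambda$. For $\delta$ small enough in terms of $\eta$, Chebyshev's inequality gives the following with probability at least $0.9$.

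- If some $m_j>3$, then that $\hat m_j$ exceeds $2$.
- If all $m_j\le3$, then each $\hat m_j$ is within $1$ of $m_j$, and the certificate is estimated to within $\lambda$.

On $\mathcal M$ all $m_j\le1$, so the test accepts. It rejects every $R$ with $\|Rg\|_1\ge8\lambda$. ∎

### B.6 Proof of Theorem 3(b)

Put $\eta_0=\eta/8$, $\tau=L\sqrt{\eta_0}<1/2$, and $h=\tau/L^2=\sqrt{\eta_0}/L$.

**Two laws with equal moments.** Consider the divided difference on the $L+3$ nodes $-h,0,h$ and $j^2/L^2$ for $1\le j\le L$. It is a signed measure that annihilates all polynomials of degree at most $L$.

Normalize its weight at $0$ to be $-1$. Its weights at $\pm h$ are then $\frac12\prod_{i\le L}(1\mp\tau/i^2)^{-1}>0$. Its weight at $j^2/L^2$ has absolute value
$$\frac{\tau^2}{j^4-\tau^2}\prod_{i\le L,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{\tau^2}{j^4-\tau^2}\cdot\frac{2\,(L!)^2}{(L-j)!\,(L+j)!}\le\frac{3\tau^2}{j^4}.$$
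The negative and positive parts have the same mass, which lies in $[1,2]$. Normalizing them gives laws $\nu_0$ on $[0,1]$ and $\nu_1$ on $[-1,1]$. Their first $L$ moments agree, and
$$\mathbb E_{\nu_0}t\le5\eta_0,\qquad\mathbb E_{\nu_1}|t|\ge h/4 .$$

**One block.** Let $m$ be large. The codes are $\{1,\dots,m\}\cup\{\circ,*\}$. The prior gives mass $1/(8m)$ to each integer, mass $\eta_0$ to $*$, and the rest to $\circ$. There are three kinds of input.

- A *set* $A\subseteq[m]$ draws $j\in[m]$ uniformly. It outputs $j$ if $j\in A$, and $\circ$ otherwise.
- A *point* $j\in[m]$ outputs $j$ or $*$, each with probability $1/2$.
- The input $*$ outputs $*$.

Take parameters $t_j\in[-1,1]$ and $s_j\in[0,2]$ with average $\bar s\le8\eta_0$. They define a data distribution $R$ with four branches.

1. With mass $1/4$, draw a set containing each $j$ independently with probability $(1-t_j)/2$.
2. With mass $s_j/(4m)$ for each $j$, choose the point $j$.
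3. With mass $\eta_0-\bar s/8$, choose $*$.
4. With the remaining mass, choose the empty set.

The aggregate posterior gives mass $(1-t_j+s_j)/(8m)$ to $j$ and mass $\eta_0$ to $*$.

Draw the pairs $(t_j,s_j)$ i.i.d. in one of two ways.

- *Null:* $t\sim\nu_0$ and $s=t$.
- *Alternative:* with probability $1/2$, $t\sim\nu_0$ and $s=2t$. Otherwise $t\sim\nu_1$ and $s=0$.

For every polynomial $F$ of degree at most $L$, both $\mathbb EF(t)$ and $\mathbb E[sF(t)]$ agree under the two choices. In particular $\mathbb Es\le5\eta_0$ under both, so $\bar s\le8\eta_0$ with probability tending to one as $m\to\infty$. If this fails, set all parameters to zero.

Under the null, $R$ matches the prior exactly. Under the alternative, $\frac18\mathbb E|s-t|\ge h/64$. Hence $\|Rg\|_1\ge h/65$ with probability tending to one.

**$L$ samples cannot separate the two cases.** Reveal the branch of each observation, which can only help a test. Let $\tilde R$ be the finite measure obtained by replacing $\bar s$ with $\mathbb Es$ in the masses of branches 3 and 4. It is defined for all parameter values, with no resetting, and $\mathbb E\|\tilde R^{\otimes L}-R^{\otimes L}\|_1\to0$.

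Consider an $L$-tuple in which no point input repeats. Its mass under $\tilde R^{\otimes L}$ is a constant times $\prod_jF_j(t_j)s_j^{d_j}$, where $\deg F_j\le L$ and $d_j\in\{0,1\}$. By independence over $j$, its expectation is the same in both cases.

The remaining tuples have total mass $O(1/m)$ for fixed $L$. So the total variation distance between the two laws of $L$ samples tends to zero.

**Many blocks.** Take $K=\lfloor\eta^2n/32\rfloor$ disjoint copies of the block, each with prior weight $1/K$. Give each copy data mass $1/K$, and draw its parameters independently of the others.

If $N\le K^{1-1/(L+1)}$, the probability that some copy receives more than $L$ observations is at most
$$\frac{N^{L+1}}{(L+1)!\,K^L}\le\frac16.$$
As $m\to\infty$ with $K$ fixed, the two laws of the sample are therefore within total variation $1/6+o(1)$. The null always lies in $\mathcal M$, and the alternative has distance at least $h/65$ with probability $1-o(1)$. Hence $\varepsilon_N(\mathcal M)\ge h/65$ for large $m$.

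**The bias of RAM.** Every input other than a set sends at least half its mass to a copy of $*$. Any matching distribution thus gives these inputs total mass at most $2\eta_0$, and they contribute at most $4\eta_0$ to the bias.

Set inputs satisfy $q(z|x)\le8Kp(z)$. Their contribution to $\hat q_n(z)$ has variance at most $8Kp(z)^2/n$. Therefore
$$b_n(\mathcal M)\le4\eta_0+\sqrt{8K/n}\le\eta .\qquad∎$$

### B.7 The entries of Table 1

**First column.** Use the identity encoder with the uniform prior on $K=\lfloor\eta^2n\rfloor$ symbols. Then $b_n\le\eta$, while $b_{N^2}\ge1-N^2/K\to1$. The lower bound in (3) applies.

**Entries equal to $\eta$: lower bound.** Use the identity encoder with one symbol of prior mass $1-\eta/4$, and spread the remaining mass uniformly over $2N^2$ symbols. Then $b_n\le\eta$ and $b_{N^2}\ge\eta/8$, so (3) applies again.

**First row: upper bound.** For $\gamma>1/2$ this is the last assertion of Theorem 2.

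**Second row: remaining bounds.** For the middle entry, apply Theorem 3(a) with the largest integer $L<1/(1-\gamma)$, and Theorem 3(b) with $L=\lfloor1/(1-\gamma)\rfloor$. The upper bound in the last entry follows from the case $\gamma=1-\sqrt\eta$, because the radius does not increase with $N$. ∎
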